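\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defin}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cost}{\mathrm{cost}}

\title{A short analysis of a randomized $k$-server algorithm on decomposable spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\frenchspacing
\maketitle

\begin{abstract}
We consider the $k$-server problem on a metric space made of blocks of diameter at most $\delta$, where points of different blocks are at the same distance $\Delta\ge k\delta$. Nagy-Gy\"orgy showed that a randomized algorithm for the blocks, with a suitably bounded additive term, extends to the whole space at the loss of a factor $O(\log k)$ in the competitive ratio. We give a short, self-contained proof of this theorem, for the same algorithm and under the same assumptions. The cost inside a block is bounded by one telescoping sum, and one estimate of the optimal cost pays for all the terms.
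\end{abstract}

\noindent\textbf{Keywords:} $k$-server, online algorithms, randomization, decomposable spaces.

\section{Introduction}

A paging algorithm has to decide which $k$ pages to keep in fast memory without knowing which will be needed next. The $k$-server problem of Manasse, McGeoch and Sleator \cite{MMS} poses the same question in an arbitrary metric space. Points are requested one after the other, and before seeing the next request the algorithm must bring one of its $k$ servers to the current one. It pays the total distance travelled. We write $\opt(\varrho)$ for the least cost of serving a sequence $\varrho$ that is known in advance.

\begin{defin}
A randomized online algorithm $R$ is called $c$-competitive if
$\E[\cost(R(\varrho))]-c\cdot\opt(\varrho)$ has an upper bound independent of $\varrho$. Here $\varrho$ is fixed before $R$ makes its random choices.
\end{defin}

For deterministic algorithms the classical bounds on the best ratio are $k$ from below \cite{MMS} and $2k-1$ from above \cite{KP}; a recent preprint \cite{CKZ} closes the gap. Randomization brings the ratio down to $\Theta(\log k)$ on uniform spaces \cite{pag}. The usual route from these to general spaces leads through the following trees, which approximate every finite metric in a probabilistic sense \cite{B,FRT}.

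\begin{defin}
A $\mu$-HST of height $h$ is the set of leaves, with the path metric, of a rooted tree in which all leaves have depth $h$ and the edges from a node of height $i$ to its children have length $\mu^{i-1}$.
\end{defin}

Seiden \cite{S} showed how to combine algorithms working on a small number of widely separated blocks. Building on the work of Csaba and Lodha \cite{CL} and of Bartal and Mendel \cite{BM}, Nagy-Gy\"orgy \cite{NG} gave a method, Algorithm X, that loses only a factor $O(\log k)$ for any number of equidistant blocks, provided their distance is at least $k$ times their diameter. Other algorithms, with much longer analyses, have since reached the ratio $O(\log^2k)$ on all HSTs \cite{BCLLM} and, in a recent preprint, on all metric spaces \cite{OAI}. We use none of these results.

The purpose of this paper is a simpler proof of Nagy-Gy\"orgy's theorem. The only earlier analysis of Algorithm X that we know is the one in \cite{NG} (we refer throughout to its arXiv version). It cuts the history of a block within a phase into three parts and estimates each separately, quotes a result on online matching, and proves three lower bounds on the optimal cost. We keep its idea of telescoping, but choose a potential that covers the whole phase at once. We replace the three lower bounds by one observation about three consecutive phases. We also prove the matching estimate, so the argument depends on no outside result.

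\section{Notation}

Throughout, the space is \emph{decomposable}: it is the disjoint union of blocks $B_1,\dots,B_t$ of diameter at most $\delta$, and any two points of different blocks are at distance $\Delta\ge k\delta$. We put $x^+=\max\{x,0\}$, take logarithms to base $2$, and let
$$H=1+\frac12+\dots+\frac1{\min\{t,2k\}}.$$
A \emph{segment} of a request sequence consists of consecutive requests, and $\pi\tau$ is the concatenation of $\pi$ and $\tau$.

Let $\opt_s(\ell,\sigma)$ be the least cost of serving those requests of $\sigma$ that lie in $B_s$ by $\ell$ servers inside $B_s$, whose initial positions may be chosen freely and may coincide. This is $0$ if there is no such request, and $\infty$ if there is one and $\ell=0$. It is nonincreasing in $\ell$, and cutting a solution in two gives
\begin{equation}\label{super}
\opt_s(\ell,\pi)+\opt_s(\ell,\tau)\le\opt_s(\ell,\pi\tau).
\end{equation}

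\begin{defin}[\cite{NG}]\label{dem}
The \emph{demand} $D_s(\sigma)$ is the smallest integer $j\ge0$ that minimizes $\opt_s(j,\sigma)+j\Delta$.
\end{defin}

The next fact is a standard consequence of the flow formulation of the offline problem \cite{CKPV}.

\begin{lemma}\label{convex}
The function $j\mapsto\opt_s(j,\sigma)$ is convex. Hence, for any integer $n\ge0$, the minimum of $\opt_s(j,\sigma)+j\Delta$ over $j\ge n$ is attained at $j=\max\{n,D_s(\sigma)\}$.
\end{lemma}

\begin{proof}
Let $r_1,\dots,r_N$ be the requests in $B_s$. We need
$$2\,\opt_s(j,\sigma)\le\opt_s(j-1,\sigma)+\opt_s(j+1,\sigma)\qquad(j\ge1),$$
which is trivial unless $1<j<N$. Take two copies of $\{1,\dots,N\}$, and for $u<v$ join the left $u$ to the right $v$ by an edge whose weight is the distance of $r_u$ and $r_v$. Read this edge as ``the server of $r_u$ next serves $r_v$''. With $\ell\le N$ servers we may assume that all are used, so $\opt_s(\ell,\sigma)$ is the least weight of a matching with $N-\ell$ edges. The symmetric difference of optimal matchings with $N-j+1$ and $N-j-1$ edges has a path component containing one edge more of the first than of the second. Exchanging along it gives two matchings with $N-j$ edges and the same total weight.
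\end{proof}

\section{Algorithm X}

We are given a randomized online algorithm $A$ for the blocks and a number $F\ge1$. We assume that in each block $B_s$, from any configuration of $\ell$ servers with $1\le\ell\le k$, and for every sequence $\sigma$ in $B_s$,
\begin{equation}\label{hyp}
\E[\cost(A(\sigma))]\le F\cdot\big(\opt_s(\ell,\sigma)+\ell\delta\big).
\end{equation}
In \cite{NG} the assumed bound is $f(\ell)\,\opt_s(\ell,\sigma)+f(\ell)\ell\delta/\log\ell$, for a competitive ratio $f$ with $f(\ell)/\log\ell$ nondecreasing. This implies (\ref{hyp}) with $F=f(k)$. (For $\ell=1$, where that expression is undefined, the server just follows the requests and (\ref{hyp}) is automatic.)

\subsection{The Algorithm}

Algorithm X of \cite{NG} divides the requests into phases. Let $D_s^*$ be the largest value of $D_s(\pi)$ over the prefixes $\pi$ of the current phase seen so far. A block $B_s$ is \emph{unmarked} if it holds more than $D_s^*$ servers, and \emph{marked} otherwise.

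\begin{quote}
When a phase begins, every $D_s^*$ is $0$, and $A$ is started in every block. A request in $B_s$ is treated as follows.
\begin{enumerate}
\item Update $D_s^*$, taking the new request into account.
\item While $B_s$ holds fewer than $D_s^*$ servers and some block is unmarked, make a \emph{jump}: choose an unmarked block uniformly at random and move a random server from it to $B_s$. The server goes to the requested point if that is free, and otherwise to a random free point. Restart $A$ in both blocks.
\item If $B_s$ now holds at least $D_s^*$ servers, let $A$ serve the request, unless a jump has done so. Otherwise the phase is over, and the request is treated again as the first one of the next phase.
\end{enumerate}
\end{quote}

The first request of a phase has demand $1$, so it is served in that phase. We prove the main theorem of \cite{NG} in the following explicit form.

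\begin{thm}\label{main}
On a decomposable space with $\Delta\ge k\delta$, if $A$ satisfies (\ref{hyp}), then for every initial configuration and every request sequence $\varrho$,
$$\E[\cost(X(\varrho))]\le 9(H+1)F\cdot\opt(\varrho)+5Fk\Delta,$$
even if the optimal solution may choose its own initial configuration. In particular, for $k\ge2$ and $F=f(k)$, Algorithm X is $36\log k\cdot f(k)$-competitive.
\end{thm}

For the proof we scale the metric so that $\Delta=1$. Thus $k\delta\le1$.

\subsection{Upper bound}

Think of each $D_s^*$ as growing in unit steps, and refer to such a step as a \emph{call} to $B_s$. Regard $B_s$ as an urn with one ball for each server it holds in excess of $D_s^*$. A call takes a ball from the called urn if there is one. Otherwise it is a \emph{miss}, and takes a ball from a uniformly random nonempty urn. The misses are exactly the jumps.

A phase starts with $k$ balls. Unless the input runs out, its first $k$ calls are therefore answered and the next call ends it. At that moment no balls remain, so the number of servers in each block equals the number of answered calls to it. It follows that the phases, the calls, and the numbers of servers in the blocks at the start of each phase are not random.

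Fix a phase, with request sequence $\sigma$. Let $x_s$ be the number of servers in $B_s$ at its start, $b_s$ the number of answered calls to $B_s$, and $J\le k$ the number of jumps.

Up to a constant factor, the first lemma is the matching bound of Csaba and Pluh\'ar \cite{CP} quoted in \cite{NG}. We prove it by comparing two executions that differ in one ball, in the spirit of the hybrid argument of Gupta and Lewi \cite{GL}.

\begin{lemma}\label{jumps}
$\E[J]\le H\sum_s(b_s-x_s)^+$.
\end{lemma}

\begin{proof}
Keep the sequence of answered calls fixed, and discard the urns with $x_s=b_s=0$. At most $\min\{t,2k\}$ urns remain. If we add $(b_s-x_s)^+$ balls to urn $s$ for every $s$, then no call misses. So it is enough to show that, in any game with at least as many balls as calls, an extra ball lowers the expected number of misses by at most $H$.

Play the larger game with the extra ball red and the others white, taking the red ball only when it is alone in its urn. Whenever it is taken, choose a nonempty urn uniformly and paint one of its balls red. Such an urn exists, as there are more balls than calls. Now watch the white balls. If the called urn contains one, it loses one. If not, exactly one white ball is taken or painted, and by symmetry its urn is uniform among those containing white balls. Thus the white balls play the smaller game. Each miss of that game is a miss of the larger game or a call that takes the red ball.

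It remains to count how often the red ball is taken, that is, how often its urn becomes empty. The colours do not affect the numbers of balls in the larger game, so we may condition on the whole history of these numbers. This fixes the time at which each urn becomes empty, and hence the first time the red ball is taken. From then on the red ball is uniformly distributed over the nonempty urns, because every painting treats these urns alike. So when the number of nonempty urns later drops from $j$ to $j-1\ge1$, the red ball is taken with probability $1/j$. The expected total is at most $1+\sum_{j=2}^{\min\{t,2k\}}1/j=H$.
\end{proof}

The second lemma compares Algorithm X with an arbitrary fixed allocation of servers to the blocks.

\begin{lemma}\label{upper}
For any integers $y_1,\dots,y_t\ge0$, the expected cost of the phase is at most
$$F\Big(1+3\,\E[J]+\sum_s\opt_s(y_s,\sigma)+\sum_s(y_s-x_s)^+\Big).$$
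\end{lemma}

\begin{proof}
A \emph{run} is the work of $A$ in one block between two consecutive starts. Condition on the blocks chosen in the jumps. This fixes the requests and the number of servers of every run, and does not affect the random choices of $A$. Hence (\ref{hyp}) applies to each run. The runs started at the beginning of the phase have $k$ servers in total, and the two started at a jump have at most $k$. Since $k\delta\le1$, the terms $\ell\delta$ in (\ref{hyp}) add up to at most $1+J$.

To add up the other terms, fix a block $B_s$ and let $n_s$ be the least number of servers it holds during the phase. For a prefix $\pi$ of $\sigma$ put
$$g(\pi)=\min_{j\ge n_s}\big\{\opt_s(j,\pi)+j\big\}.$$
This potential starts at $n_s$ and never decreases. Consider a run with $\ell$ servers in $B_s$. Let $\tau$ be the segment of $\sigma$ from the first to the last request that the run serves, and let $\pi$ be the part of $\sigma$ before $\tau$. (A run without requests contributes nothing.) By Lemma~\ref{convex}, the minimum $g(\pi\tau)$ is attained at $j=\max\{n_s,D_s(\pi\tau)\}$, and Step~3 ensures that $\ell\ge j$. By (\ref{super}),
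$$\opt_s(\ell,\tau)\le\opt_s(j,\tau)\le\opt_s(j,\pi\tau)-\opt_s(j,\pi)\le g(\pi\tau)-g(\pi).$$
The segments $\tau$ of different runs in $B_s$ are disjoint, so the left sides add up to at most $g(\sigma)-n_s$. Taking $j=\max\{n_s,y_s\}$ in the definition of $g(\sigma)$ gives
$$g(\sigma)-n_s\le\opt_s(y_s,\sigma)+(y_s-x_s)^++(x_s-n_s).$$
At least $x_s-n_s$ jumps leave $B_s$, so $\sum_s(x_s-n_s)\le J$. Finally, the jumps themselves cost $J\le FJ$. Add these bounds and take expectations.
\end{proof}

\subsection{Analyzing the optimal cost}

Fix an optimal solution for $\varrho$, with any initial configuration.

\begin{lemma}\label{lower}
Suppose that this solution pays $W$ on a segment $\omega$ of $\varrho$. There are integers $y_s\ge0$ with $\sum_sy_s\ge k$ such that the numbers $w_s=y_s+\opt_s(y_s,\omega)$ satisfy
$$\sum_sw_s\le k+W,\qquad D_s(\pi)\le w_s\ \text{ for every segment $\pi$ of $\omega$}.$$
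\end{lemma}

\begin{proof}
Let $y_s$ be the number of servers that the solution has in $B_s$ at the start of $\omega$, plus the number of its moves from other blocks into $B_s$ during $\omega$. Its moves between blocks cost $\sum_sy_s-k$. Its moves inside $B_s$ cost at least $\opt_s(y_s,\omega)$, since each stay of a server in $B_s$ can be given to a separate server. This proves the first inequality. By Definition~\ref{dem} and (\ref{super}),
$$D_s(\pi)\le D_s(\pi)+\opt_s(D_s(\pi),\pi)\le y_s+\opt_s(y_s,\pi)\le w_s,$$
which is the second.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

As in the analysis of the marking algorithm \cite{pag}, we charge a phase to the optimal cost of several consecutive phases.

\begin{proof}
Let $\sigma$ be the $p$th phase, and let $\omega$ consist of those of the phases $p-1$, $p$, $p+1$ that exist. Take $W$, $y_s$ and $w_s$ from Lemma~\ref{lower}.

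Let $p>1$. Every demand computed in phase $p-1$ or $p$, including at the request that ends the phase, belongs to a segment of $\omega$. So each of these phases makes at most $w_s$ calls to $B_s$. Phase $p-1$ makes $k+1$ calls, which gives $W\ge1$. Moreover, each of $x_s$, $b_s$ and $y_s$ is at most $w_s$, while $\sum_s(w_s-x_s)\le W$ and $\sum_s(w_s-y_s)\le W$. Therefore
$$\sum_s(b_s-x_s)^+\le W,\qquad\sum_s(y_s-x_s)^+\le W,\qquad\sum_s\opt_s(y_s,\sigma)\le W.$$
By Lemmas \ref{jumps} and \ref{upper}, the expected cost of the phase is at most
$$F(1+3HW+2W)\le3(H+1)FW.$$
For $p=1$ we use $J\le k$ in Lemma~\ref{upper}, and get the bound
$$F\Big(1+3k+\sum_sw_s\Big)\le FW+5Fk.$$
Each request lies in at most three of the segments $\omega$, so the values $W$ add up to at most $3\,\opt(\varrho)$. This proves the inequality of the theorem. The last claim follows from $H+1\le2+\ln(2k)\le4\log k$ for $k\ge2$.
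\end{proof}

We add two remarks on the relation to \cite{NG}.
\begin{enumerate}
\item The restart of $A$ at the beginning of a phase is implicit in the analysis there. The theorem also holds without it. Indeed,
$\opt_s(\ell,\pi\tau)\le\opt_s(\ell,\pi)+\opt_s(\ell,\tau)+\ell\delta$,
so the bound (\ref{hyp}) for a run that spans several phases is at most the sum of the bounds we used for its pieces.
\item The calculation there takes the number of servers in a block after a jump to be its current demand. A block that has just lost a server may still hold more. The restriction $j\ge n_s$ in the potential, together with Lemma~\ref{convex}, covers this situation without a separate case.
\end{enumerate}

\subsection{Corollaries}

The conclusion of Theorem~\ref{main} has the same form as its hypothesis, so it can be iterated as in \cite{NG}.

\begin{cor}
Let $\mu\ge k\ge2$. On a $\mu$-HST of height $h$ whose nodes have at most $t$ children there is a $(9(H+1))^h$-competitive randomized $k$-server algorithm.
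\end{cor}

\begin{proof}
Let $\Delta_0=0$ and $\Delta_i=2(1+\mu+\dots+\mu^{i-1})$. The leaves below a node of height $i\ge1$ form a decomposable space with $\delta=\Delta_{i-1}$ and $\Delta=\Delta_i\ge k\delta$. We claim that the leaves below any node of height $i$, taken as one block, have an algorithm satisfying (\ref{hyp}) with $F=(9(H+1))^i$ and with $\Delta_i$ in place of $\delta$. This is trivial for $i=0$. For the induction step, apply Theorem~\ref{main} with each $\ell\le k$ in place of $k$, and note that $5\le9(H+1)$.
\end{proof}

For arbitrary degrees the ratio is at most $(36\log k)^h$. This is $o(k)$ if $h\le(1-\varepsilon)\log k/\log\log k$ for a fixed $\varepsilon>0$. The ratio is also at most $(18+9\ln t)^h$, which does not depend on $k$.

\section{Further questions}

The assumption $\Delta\ge k\delta$ entered the analysis only once, to pay for the restarts of $A$. A remark in \cite{NG}, outside the main theorem, states that $\Delta>t\delta$ suffices when $t<k$. Our proof does not give this, and we do not claim it. Which additional property of $A$ would make restarts cheap enough for a separation independent of $k$?

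The factors $F$ and $H$ are multiplied because Lemma~\ref{upper} charges $O(F\Delta)$ for a jump, although the jump itself costs only $\Delta$. It would be interesting to know whether, on HSTs, an equally elementary algorithm can avoid losing a logarithmic factor on every level.

\end{document}
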